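# The Price of Policy Efficiency in Convex Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai et al. (2021) showed that a convex constrained reinforcement learning (CRL) problem with $m$ measurements can be solved to error $\epsilon$ with $O(1/\epsilon)$ calls to an RL oracle while storing only $m+1$ policies. We ask how much time each additional stored policy saves. We answer this for every memory budget under the positive-response oracle, which trains a policy until its reward reaches a given threshold. For fixed $m$, storing $2m-1$ policies is necessary and sufficient for $O(\log(1/\epsilon))$ calls. With $j$ fewer policies, where $1\le j\le m-2$, the optimal number of calls is $\Theta(\epsilon^{-(1-2^{-j})})$. The exponents are therefore $1/2,3/4,7/8,\dots$, and every budget admits a rate better than $O(1/\epsilon)$. The upper bound comes from a rescaled minimum norm point method and a new analysis of Wolfe-type iterations in fixed dimension. The lower bound holds for randomized methods with unlimited computation and unlimited memory for everything other than policies.

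## 1 Introduction

Many reinforcement learning (RL) tasks require several long-term measurements, such as reward, risk and cost, to lie in a convex set. A standard approach reduces this constrained RL (CRL) problem to a sequence of ordinary RL tasks and outputs a random mixture of the resulting policies. With deep RL as the subroutine, each task costs a training run, and each stored policy costs a neural network.

The game-theoretic reductions of Le et al. (2019) and Miryoosefi et al. (2019) keep every policy they find. Cai et al. (2021) call the number of stored policies the *policy efficiency* of a method. By adapting the minimum norm point (MNP) method of Wolfe (1976), they retain the $O(1/\epsilon)$ rate with only $m+1$ policies, and they show that $m$ policies cannot suffice. Their result identifies the least memory that permits convergence. It leaves open how the best possible speed depends on the memory.

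**Table 1.** Time complexity (oracle calls) and policy efficiency (stored policies) for a feasible problem, with $m\ge2$ and the scale of the measurements fixed. Tightness refers to the positive-response oracle.

| Work | Time complexity | Policy efficiency |
|---|---|---|
| Miryoosefi et al. (2019) | $O(1/\epsilon)$ | $O(1/\epsilon)$ |
| Cai et al. (2021), exact oracle | $O(1/\epsilon)$ | $m+1$ |
| Anstreicher (1998), reading cuts as policies | $O(\log(1/\epsilon))$ | about $25m$ |
| This work, $1\le j\le m-2$ | $\Theta(\epsilon^{-(1-2^{-j})})$ | $2m-1-j$ |
| This work | $\Theta(\log(1/\epsilon))$ | $2m-1$ |

With ample memory, logarithmic rates follow from cutting-plane methods and their accuracy certificates (Nemirovski et al., 2010; Halbey et al., 2026). Each cut corresponds to a policy. In dimension $n$, the method of Vaidya (1996) retains $O(n)$ cuts, and Anstreicher (1998) reduces this to $25n$. Another line of work trades queries against *bits* of memory (Marsden et al., 2022; Blanchard, 2024; Yu & Blanchard, 2026). Those lower bounds do not address our question, because a measurement vector is cheap to remember. What is lost on deleting a policy is the ability to use it in the output. For the MNP method itself, there are sublinear upper bounds (Chakrabarty et al., 2014) and lower bounds exponential in the dimension (De Loera et al., 2017; Disser & Mosis, 2026). These concern one algorithm, whereas we study all algorithms with a given memory.

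We determine the whole trade-off for the positive-response oracle of Miryoosefi et al. (2019), as summarized in Table 1. Our method spends $m$ memory slots on a Wolfe-type iteration and uses the others to protect policies that define a local norm. Each protected policy removes one of the directions in which the iteration can be slow. For the lower bound, we construct an oracle that forces exactly the remaining slowdown. Below $2m-1$ policies, a polynomial lower bound also holds for approaching the error floor of an approximate best-response oracle.

## 2 Background

Consider a Markov decision process with an $m$-dimensional measurement function, $m\ge2$, and a candidate policy set $\Pi$. Let $J(\pi)\in\mathbb R^m$ be the expected discounted sum of measurements under $\pi$. A *mixed policy* $\mu$ draws one policy at the start of an episode, so $J(\mu)=\sum_\pi\mu(\pi)J(\pi)$.

We are given a compact convex set $\Omega$, and a bound $Q$ on the norms of all $J(\pi)$ and of all points of $\Omega$. We assume that the problem is *feasible*, meaning that some mixed policy has $J(\mu)\in\Omega$. Following Cai et al. (2021), we call $\mu$ *$\epsilon$-approximate* if
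$$\mathtt{err}(\mu):=\tfrac12\,\mathtt{dist}^2(J(\mu),\Omega)\le\epsilon .$$
Throughout, $0<\epsilon\le Q^2/2$.

Given $\lambda\neq0$, a *positive-response oracle* returns a policy $\pi$, together with $J(\pi)$, such that
$$\lambda^TJ(\pi)\le\max_{\omega\in\Omega}\lambda^T\omega. \tag{1}$$
This is the oracle of Miryoosefi et al. (2019), written for a compact target and with zero tolerance. It is implemented by running any RL algorithm on the scalarized reward until the threshold is reached. By feasibility, an exact minimizer of $\lambda^TJ(\pi)$ satisfies (1). Our upper bounds therefore also hold for the exact oracle of Cai et al. (2021).

A *$k$-policy method* obtains policies only from the oracle and outputs a mixture of the policies it currently stores. It stores at most $k$ policies, including the one being returned, so it holds at most $k-1$ when it makes a call. It may randomize, compute without limit, and remember all past measurement vectors.

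The oracle may give any answer satisfying (1). Its choice may depend on the history and on which policies are stored, as happens when training is warm-started. Let $T^*(m,k,\epsilon)$ be the least number of calls with which a $k$-policy method finds an $\epsilon$-approximate policy for every feasible problem and every such oracle. Since $k\le m$ does not ensure convergence (Cai et al., 2021, Theorem 4.4), we consider $k\ge m+1$.

**Example 1.** Let $m=3$, $k=4$ and $\Omega=\{0\}$. Suppose that the stored measurements are $(h,1,0)$, $(h,-1,0)$ and $(-t,0,1)$, with $h>0$ small and $0\le t\le 1-h$. Each has inner product $h$ with $\xi=(1,0,t+h)$, so every mixture has norm at least $h/2$.

Consider the query $(1,0,t')$. If $t'\le t+2h$, the oracle can return $(-t-2h,0,1)$, which only advances $t$ by $2h$. Otherwise it can return $(t+2h,0,-1)$, which again has inner product $h$ with $\xi$. The method now brackets $\xi$ in two coordinates and could bisect. However, it must give up one of the four policies before its next call.

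We write
$$j:=2m-1-k,\qquad \alpha_j:=2-2^{1-j}.$$

## 3 A Rescaled Minimum Norm Point Approach

We first bound the length of a Wolfe-type iteration in terms of the shape of the vectors that it inserts. We then use the spare memory to control this shape.

### 3.1 Wolfe Runs in Fixed Dimension

Suppose that we repeatedly project the origin onto an intersection of halfspaces, keep only an independent set of active constraints, and add a violated one. This is a dual form of Wolfe's method, and it is closely related to the method of Haugazeau (1968). We need only the following properties of such an iteration.

A *Wolfe run* in a $d$-dimensional Euclidean space is a sequence $(z_t,S_t)_{t=0}^T$ in which $S_t$ is linearly independent and $z_t\in\operatorname{span}S_t$. For $t\ge1$, the set $S_t$ consists of a newly inserted vector $a_t$ and some members of $S_{t-1}$. The step $g_t:=z_t-z_{t-1}$ satisfies
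$$a_t^Tg_t\ge1,\qquad a^Tg_t=0\ \ \text{for } a\in S_t\setminus\{a_t\},\qquad z_{t-1}^Tg_t\ge0. \tag{2}$$
Vectors inserted at different times are regarded as distinct.

**Theorem 3.1 (Length of a Wolfe Run).** *Suppose that $\|z_T\|^2-\|z_0\|^2\le1$. Suppose also that $a_1,\dots,a_T$ lie in a centered ellipsoid with $j$ semi-axes of length $B\sigma$ and $d-j$ of length $B$, where $B,\sigma\ge1$. Then*
$$T\le C_d\,B^2\sigma^{\alpha_j},$$
*where $C_d$ depends only on $d$.*

The proof is in Appendix A.1. The usual argument bounds each step separately and gives $B^2\sigma^2$. We show instead that $z_t$ can come close to the span of a subset of $S_t$ only through an earlier step that made large progress. We charge time $t$ to that step and use induction on the dimension.

### 3.2 The Rescaled Method and Theoretical Analysis

When the oracle answers $\lambda$ with $\pi$, choose a maximizer $\omega$ in (1) and attach to $\pi$ the *atom*
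$$s=\frac{J(\pi)-\omega}{2Q}.$$
Then $\|s\|\le1$ and $\lambda^Ts\le0$. If $s=0$, we output $\pi$. Put $N:=Q\sqrt{2/\epsilon}$. It suffices to find a nonnegative combination of stored atoms with norm at most $1$ and total weight at least $N$. Normalizing its weights gives $\mathtt{dist}(J(\mu),\Omega)\le2Q/N$, and hence $\mathtt{err}(\mu)\le\epsilon$.

The method alternates an iteration with a change of norm, as do the rescaling algorithms of Dunagan & Vempala (2008), Chubanov (2015) and Dadush et al. (2020). As in Vaidya (1996), a determinant decides what to discard. In our method the norm is defined by only $\ell:=k-m$ atoms. Assume $m+1\le k\le2m-1$, and set
$$\kappa=4m,\qquad \eta=\frac1{80m^{7/2}},\qquad \rho=\frac{1-1/(2m)}{1+1/m}.$$

The state consists of an $m\times\ell$ matrix $V$ and a nonnegative combination $r$ of stored atoms. Each column of $V$ is a nonnegative multiple of a stored atom, which we call *protected*. We maintain
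$$x_0:=\kappa V\mathbf 1+r,\qquad\|x_0\|\le1. \tag{3}$$

A *phase* uses the matrix $M=I+VV^T$, the inner product $\langle x,x'\rangle=x^TM^{-1}x'$, and its norm $|\cdot|$. Let $U$ be the span of $\ell$ leading eigenvectors of $M$, and let $\sigma^2\ge1$ be the least eigenvalue on $U$. On $U^\perp$ we have $M=I$. Writing $w=w_U+w_\perp$, define a second norm by
$$\|w\|_*^2=|w_U|^2+\|w_\perp\|^2/\sigma^2 .$$

Within the phase, the *working atoms* $s_i$ are scaled so that $\|s_i\|_*=1$. Initially they are the atoms of $r=\sum_iy_is_i$. Let $e=x_0/|x_0|$, and let $P$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection with kernel spanned by $e$. Over $y\ge0$, the phase increases the concave function
$$F(y)=\eta\sum_iy_i-\langle e,x\rangle-8|Px|^2,\qquad x=\kappa V\mathbf 1+\sum_iy_is_i .$$
The weights move along line segments. The phase ends at the first point, possibly the initial one, at which
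$$\text{(a) } |x|\le\tfrac12\qquad\text{or}\qquad\text{(b) } \eta\sum_iy_i\ge\tfrac1m .$$
In particular, $e$ is needed only when $|x_0|>1/2$.

**Algorithm 1. Solve a CRL problem with $k$ stored policies**

*Initialize:* obtain one atom $s$, and set $V=[\,s/(\kappa\|s\|),0,\dots,0\,]$ and $r=0$.

1. While every column of $V$ has Euclidean norm less than $N$, perform steps 2 and 3.
2. *Phase.* Repeat the following, stopping as soon as (a) or (b) holds.
   - Move $y$ to a maximizer of $F$ whose support has linearly independent vectors $Ps_i$. If $F$ is unbounded, move toward a point with $F>1/m$ instead.
   - Remove the working atoms of weight zero. Delete every policy that is neither working nor protected.
   - Call the oracle with $\lambda=M^{-1}(e+16Px)$, and add the new atom with weight zero.
3. *Rescale.* Let $p=M^{-1}x$.
   - If (a) holds, set $x_0\gets2p$ and $V\gets\frac32V$.
   - Otherwise, set $x_0\gets p/(1+1/m)$. Append to $V$ the column $y_is_i/\kappa$ with the largest $y_i$. Delete the column whose removal leaves $\det(I+VV^T)$ largest, and multiply $V$ by $\rho$.
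   - Set $r\gets x_0-\kappa V\mathbf 1$.
4. Return the mixed policy given by the normalized weights of the unscaled atoms in $x_0$.

**Theorem 3.2 (Time Complexity).** *Algorithm 1 stores at most $k=2m-1-j$ policies and returns an $\epsilon$-approximate policy. Its number of oracle calls is*
$$O\big(m^8\log(Q^2/\epsilon)\big)\ \text{ if } j=0,\qquad O_m\big((Q^2/\epsilon)^{1-2^{-j}}\big)\ \text{ if } 1\le j\le m-2.$$

The proof is in Appendix A.2. The projected atoms are short in the $\ell$ protected directions, and $P$ removes one more direction. Thus only $m-1-\ell=j$ directions are long, and Theorem 3.1 bounds the length of a phase. Each rescaling at least doubles $\det M-1$, which bounds the number of phases.

## 4 A Matching Lower Bound

To keep a method from finishing, the oracle maintains a direction that has a positive inner product with every stored measurement. In an affine chart of dimension $d=m-1$, this direction is a point and each stored policy is a halfspace.

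### 4.1 The Wall Game

A *wall* is a closed halfspace $\{x:a^Tx\ge b\}$ with $\|a\|=1$. Its *slack* at $x$ is $a^Tx-b$. The *$(d,j)$ wall game* is played in a $d$-dimensional Euclidean space between a learner, who holds finitely many walls, and an adversary.

In each round, the learner discards any walls it likes, retaining at most $2d-j$, and names a point $q$. The adversary then gives it a wall whose interior does not contain $q$. If $j>2d$, no round can be played. A point has *margin* $c$ if every held wall has slack at least $c$ there.

**Proposition 4.1 (Slow Escape).** *For every $d$ there are $c\in(0,1]$ and $C\ge1$ with the following property. Let $j\ge1$ and $R\ge1$, and let $x_0$ have margin $1$ initially. The adversary has a strategy such that, after every round $t$ with*
$$G_t:=\|x_0\|^2+C\big(R+tR^{2^{1-j}}\big)\le R^2,$$
*some point $x_t$ with $\|x_t\|^2\le G_t$ has margin $c$.*

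The proof is in Appendix B.1. The number $2d$ arises as it does in Steinitz's theorem and in the quantitative Helly theorem (Bárány et al., 1982): a box needs $2d$ walls.

The exponent comes from a recursion. At a point $x$, the adversary makes the learner spend one wall on the hyperplane through $x$ orthogonal to $x$. It then plays the $(d-1,j-1)$ game in that hyperplane, out to distance about $\sqrt R$. This increases $\|x\|^2$ by only $O(R)$, so it can be repeated about $R$ times, giving $\alpha_j=1+\alpha_{j-1}/2$. Each repetition loses a constant factor of margin, and most of the proof is devoted to recovering it.

### 4.2 Consequences for Constrained RL

**Theorem 4.2 (Time Complexity Lower Bound).** *There is $c_m>0$ such that, for $m+1\le k\le2m-2$,*
$$T^*(m,k,\epsilon)\ge c_m(Q^2/\epsilon)^{1-2^{-j}}.$$
*For every $k$, we also have $T^*(m,k,\epsilon)\ge c_m\log(Q^2/\epsilon)$. The hard problems have one state, finitely many actions and $\Omega=\{0\}$. The bounds hold for every outcome of the method's randomness.*

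The proof is in Appendix B.2. Together with Theorem 3.2, it determines the trade-off.

**Corollary 4.3.** *For every fixed $m\ge2$,*
$$T^*(m,k,\epsilon)=\begin{cases}\Theta_m\big((Q^2/\epsilon)^{\,1-2^{-(2m-1-k)}}\big),& m+1\le k\le2m-2,\\[3pt]\Theta_m\big(\log(Q^2/\epsilon)\big),&k\ge2m-1.\end{cases}$$

At the smallest budget $k=m+1$, the rate is logarithmic only for $m=2$. For $m\ge3$, the optimal exponent is $1-2^{2-m}$.

The threshold $2m-1$ also appears for a second standard oracle. A *$\delta$-accurate best-response oracle* returns $\pi$ with
$$\lambda^TJ(\pi)\le\inf_{\pi'\in\Pi}\lambda^TJ(\pi')+\delta\|\lambda\|.$$
With such an oracle, the natural goal is to approach distance $\delta$ from $\Omega$.

**Proposition 4.4.** *Let $0<\delta\le Q/2$ and $0<\zeta\le1/2$. With a $\delta$-accurate best-response oracle, $2m-1$ policies suffice to reach distance $(1+\zeta)\delta$ from $\Omega$ in $O(m^8\log(Q/(\zeta\delta)))$ calls. For $m+1\le k\le2m-2$, every $k$-policy method needs at least $c_m\zeta^{-(1-2^{-j})}$ calls in the worst case.*

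The proof is in Appendix B.3. We do not claim that this last exponent is tight.

## 5 Conclusions

Under the positive-response oracle, convergence requires $m+1$ stored policies, and convergence at a logarithmic cost requires $2m-1$. Between these budgets, each policy removed halves the gap between the optimal exponent and $1$.

These results describe the dependence on $\epsilon$ for fixed $m$, and they assume that measurements are evaluated exactly. The constants in the polynomial regime and in the lower bounds deteriorate quickly with $m$. The lower bounds also use the oracle's freedom to choose among admissible answers, so they do not apply to an exact best-response oracle.

# Appendix

Section A proves the upper bounds, and Section B proves the lower bounds.

## A Proofs of the Upper Bounds

### A.1 Proof of Theorem 3.1

Put $\delta_t=\|z_t\|^2-\|z_{t-1}\|^2$. By (2),
$$0<\|g_t\|^2\le z_t^Tg_t\le\delta_t. \tag{4}$$
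For $I\subseteq S_t$, let $E_t(I)$ be the squared distance from $z_t$ to $\operatorname{span}I$. If $I\subseteq S_s\cap S_t$ with $s\le t$, then $g_{s+1},\dots,g_t$ are orthogonal to $I$. The projection of the iterate onto $\operatorname{span}I$ is therefore constant during this interval, and
$$E_t(I)=E_s(I)+\|z_t\|^2-\|z_s\|^2. \tag{5}$$

**Lemma A.1.** *Let $I\subseteq S_t$ have most recently inserted member $a_s$, where $s\ge1$. Let $I'=I\setminus\{a_s\}$, and let $h$ be the distance from $a_s$ to $\operatorname{span}I'$. Then*
$$E_t(I')/h^2\le2\delta_s^2+3\delta_sE_t(I).$$

*Proof.* Let $u$ be the unit vector along the component of $a_s$ orthogonal to $I'$. Since $g_s\perp I'$, we have $u^Tg_s\ge1/h$. Hence $1/h^2\le\delta_s$ by (4).

Write the component of $z_s$ orthogonal to $I'$ as $\beta u+w$, where $w\perp I$. Then $\|w\|^2=E_s(I)\le E_t(I)$ and $z_s^Tg_s=\beta\,u^Tg_s+w^Tg_s$. By (4),
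$$|\beta|/h\le\delta_s+\sqrt{\delta_sE_t(I)}.$$
Finally, $E_t(I')=\beta^2+E_t(I)$. Dividing by $h^2$ and using the two bounds proves the claim. ∎

A *chain* is a nonempty, linearly independent sequence of inserted vectors. Let $h_1,\dots,h_q$ be its Gram–Schmidt heights. Starting from $\theta_0=x>0$, define
$$\theta_p=\sqrt{\theta_{p-1}}/h_p,\qquad\text{so that}\qquad\theta_q=x^{2^{-q}}\prod_{p=1}^qh_p^{-2^{p-q}}. \tag{6}$$
Let $\vartheta(x)$ be the minimum of $\theta_q$ over all chains. Then $\vartheta(x/2)\ge\vartheta(x)/\sqrt2$. Note also that decreasing a height can only increase $\theta_q$.

**Lemma A.2.** *If $T\ge1$ and $\|z_T\|^2-\|z_0\|^2\le\Delta$, then $T\le C_d\,\Delta/\vartheta(\Delta)$.*

*Proof.* We use induction on $d$, with $C_d$ nondecreasing. In dimension zero no step is possible.

First consider a time $t$ with $\|z_t\|^2-\|z_0\|^2>\Delta/2$. Let $I_0=S_t\cap S_0$. Obtain $I_1\subset\dots\subset I_q=S_t$ by adding the other members of $S_t$ in order of insertion. Let $h_p$ be the distance of the $p$-th added vector from $\operatorname{span}I_{p-1}$, and define $\theta_p$ by (6) with $\theta_0=\Delta/2$. The number $\theta_p$ depends only on the set $I_p$, so we also write it as $\theta(I_p)$. Including $I_0$ only decreases heights, so $\theta_p\ge\vartheta(\Delta/2)$ for $p\ge1$.

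By (5), $E_t(I_0)>\theta_0$, whereas $E_t(I_q)=0$. Take the least $p$ with $E_t(I_p)\le\theta_p$, and *charge* $t$ to $I_p$. Let $a_s$ be the most recently inserted member of $I_p$. Lemma A.1 gives
$$\theta_p^2=\theta_{p-1}/h_p^2<2\delta_s^2+3\delta_s\theta_p,$$
and therefore $\theta_p\le4\delta_s$.

Now fix a charged set $I$, with most recently inserted member $a_s$. Let $t'$ be the last time charged to it. Take the part of the run from $s$ to $t'$, remove $I$, and project onto $I^\perp$. This is a Wolfe run in a smaller dimension, with the same steps. By (5), its squared norm increases by at most $\theta(I)$.

Every chain of the projected run extends $I\setminus S_0$ to a chain of the original run. Hence the function $\vartheta$ of the projected run, evaluated at $\theta(I)$, is at least $\vartheta(\Delta/2)$. By induction, the number of times charged to $I$ is at most
$$1+\frac{C_{d-1}\theta(I)}{\vartheta(\Delta/2)}\le\frac{4(1+C_{d-1})\,\delta_s}{\vartheta(\Delta/2)}.$$

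For each $s$ there are at most $2^d$ possible sets $I\subseteq S_s$, and $\sum_s\delta_s\le\Delta$. Thus at most $C'\Delta/\vartheta(\Delta)$ times $t$ have $\|z_t\|^2-\|z_0\|^2\in(\Delta/2,\Delta]$, where $C'$ depends only on $d$.

Apply this to initial parts of the run, with $2^{-i}\Delta$ in place of $\Delta$. The resulting bounds are at most $2^{-i/2}C'\Delta/\vartheta(\Delta)$. Summing over $i\ge0$ completes the proof. ∎

*Proof of Theorem 3.1.* Fix a chain of length $q$. For $i\ge1$, let $D_i$ be the product of its last $\min(i,q)$ heights. This is at most the volume spanned by the corresponding vectors, so $D_i\le B^i\sigma^{\min(i,j)}$. Therefore
$$\prod_{p=1}^qh_p^{2^{p-q}}=\prod_{i\ge1}D_i^{2^{-i}}\le B^2\sigma^{\alpha_j},$$
because $\sum_ii2^{-i}=2$ and $\sum_i\min(i,j)2^{-i}=\alpha_j$. Lemma A.2 with $\Delta=1$ gives the result. ∎

### A.2 Proof of Theorem 3.2

We first check that the maximizer required in step 2 exists. A quadratic that is bounded above on a polyhedron attains its maximum (Frank & Wolfe, 1956). Suppose that the vectors $Ps_i$ on the support of a maximizer are dependent. Along this dependence $F$ is affine, and hence constant by optimality. Moving along it until a weight vanishes reduces the support.

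The range of $P$ has dimension $m-1$. Thus at most $\ell+m-1=k-1$ policies are stored whenever the oracle is called.

**Lemma A.3.** *Throughout a phase, $|x|\le1+1/m$. Unless the phase ends at its initial point, we also have $-1\le F\le1/m$ throughout.*

*Proof.* Initially $|x|\le\|x_0\|\le1$, so assume that the phase does not end there. The initial value is $F\ge-|x_0|\ge-1$. Concavity preserves $F\ge-1$ along every segment.

Put $\tau=\langle e,x\rangle$. Up to the end of the phase, $\eta\sum_iy_i\le1/m$, and so
$$\tau+8|Px|^2\le1+1/m .$$
Initially $\tau>0$. If $\tau$ reaches zero, this inequality gives $|x|\le1/2$, and the phase ends. Hence $0\le\tau\le1+1/m$ throughout, which gives $F\le1/m$. Moreover,
$$|x|^2\le\tau^2+(1+1/m-\tau)/8\le(1+1/m)^2,$$
where the last step follows from convexity in $\tau$. ∎

In particular, if $F$ is unbounded, the phase ends on the current segment.

**Lemma A.4.** *A phase makes $O_m(\sigma^{\alpha_j})$ calls. If $j=0$, it makes $O(m^7)$ calls.*

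*Proof.* We may assume $|x_0|>1/2$. Put $z=\sum_iy_iPs_i$. For constants $b_i$ determined by the atoms,
$$F(y)=F(0)+16\sum_iy_ib_i-8|z|^2 .$$
At a maximizer, $\langle Ps_i,z\rangle\ge b_i$ for every working atom, with equality on the support. Consequently $F=F(0)+8|z|^2$ there.

Let $z_0,\dots,z_T$ correspond to successive maximizers at which the oracle is called. For a newly returned atom $s_i$,
$$16\big(b_i-\langle Ps_i,z\rangle\big)=\frac{\partial F}{\partial y_i}=\eta-\lambda^Ts_i\ge\eta .$$
The maximum therefore increases strictly, and the new atom belongs to the next support.

Let $S_t$ consist of the vectors $(16/\eta)Ps_i$ on the support at time $t$. The first two conditions of (2) follow, for the inner product $\langle\cdot,\cdot\rangle$. For the third, use the weights $y$ at time $t-1$:
$$\langle z_{t-1},z_t-z_{t-1}\rangle=\sum_iy_i\big(\langle Ps_i,z_t\rangle-b_i\big)\ge0 .$$
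We thus have a Wolfe run in the range of $P$. By Lemma A.3, $|z_T|^2-|z_0|^2\le1/4$.

It remains to locate the inserted vectors. By (3), $|(x_0)_U|\le1/\sigma$, and so $|e_U|\le2/\sigma$. Choose a unit vector $f\in U^\perp$ of which $e_\perp$ is a multiple. Then
$$|Pf|^2=1-\|e_\perp\|^2=|e_U|^2\le4/\sigma^2 .$$
Let $L=U^\perp\cap f^\perp$. This subspace has dimension $m-\ell-1=j$, and it is $\langle\cdot,\cdot\rangle$-orthogonal to $U$, $f$ and $e$.

If $\|s\|_*=1$, then $s=s_U+\beta f+s_L$, with $|s_U|\le1$ and $|\beta|,|s_L|\le\sigma$. Hence $Ps=s_L+P(s_U+\beta f)$. The second term is orthogonal to $L$ and has norm at most $3$. So $Ps$ lies in the ellipsoid with semi-axes $4\sigma$ on $L$ and $4$ on its complement.

Theorem 3.1 now applies with $B=64/\eta$. If $j=0$, every step has length at least $1/B$, so (4) gives $T\le B^2/4=O(m^7)$. ∎

**Lemma A.5.** *Rescaling preserves (3), keeps $r$ a nonnegative combination of stored atoms, and at least doubles $\det M-1$.*

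*Proof.* Put $\phi=V^Tp$. Then $x=p+V\phi$ and $\|p\|^2+\|\phi\|^2=|x|^2$. Denoting the columns of $V$ by $v_i$, we have
$$p=\sum_i(\kappa-\phi_i)v_i+\sum_iy_is_i .$$

In case (a), $\|2p\|\le1$ and $2(\kappa-\phi_i)\ge\frac32\kappa$, so the new state is valid. The number $\det M-1$ is the sum of the nonempty principal minors of $V^TV$. It therefore grows by a factor of at least $9/4$.

In case (b), Lemma A.3 gives $\|p\|\le1+1/m$ and $|\phi_i|\le2$. Let $v$ be the appended column. Each of the $\ell+1$ columns has coefficient at least $\kappa\rho$ in $p/(1+1/m)$, so the new state is again valid. There are fewer than $2m$ working atoms, and hence
$$\|v\|_*\ge\frac1{2m^2\eta\kappa}=10\sqrt m .$$

Let $D$ be the product of the $\ell$ largest eigenvalues of $M+vv^T$. By interlacing, $D$ is at least the determinant of the compression of this matrix to any $\ell$-dimensional subspace. Compressing to $U$ gives
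$$D\ge\det M\cdot|v_U|^2 .$$
If $v_\perp\ne0$, compressing to the span of $v_\perp$ and $\ell-1$ leading eigenvectors of $M$ gives
$$D\ge\det M\cdot\|v_\perp\|^2/\sigma^2 .$$
Thus $D\ge\frac12\|v\|_*^2\det M\ge50m\det M$.

The determinants obtained by deleting one column are the principal $\ell\times\ell$ minors of $I+[V,v]^T[V,v]$. Their sum is the $\ell$-th elementary symmetric function of its eigenvalues, so it is at least $D$. There are $\ell+1\le m$ of them, and so the largest is at least $50\det M$.

Multiplying the columns by $\rho$ multiplies this determinant by at least $\rho^{2\ell}\ge\exp(-3)>1/21$. Hence $\det M$ at least doubles, and so does $\det M-1$. ∎

*Proof of Theorem 3.2.* On termination, some column of $V$ has norm at least $N$. Unscaled atoms have norm at most $1$, so their total weight in $x_0$ is at least $N$. The output is therefore $\epsilon$-approximate.

Initially $\det M-1=\kappa^{-2}$. At the start of every phase, Hadamard's inequality gives $\det M\le(1+N^2)^\ell$. By Lemma A.5 there are $O(m\log N)$ phases. Together with Lemma A.4, this proves the case $j=0$.

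For $j\ge1$, use $\sigma^{2\ell}\le\det M$. Only $O(\log m)$ phases have $\det M<2$, and afterwards $\det M$ grows geometrically. The sum of $\sigma^{\alpha_j}$ over all phases is thus
$$O_m(N^{\alpha_j})=O_m\big((Q^2/\epsilon)^{1-2^{-j}}\big).\qquad∎$$

## B Proofs of the Lower Bounds

### B.1 Proof of Proposition 4.1

The following lemma recovers margin one dimension at a time. It is essential that its constant $c$ does not depend on $K$.

**Lemma B.1.** *For every $n\ge1$ there is $c\in(0,1]$ such that, for every $K\ge1$, there is a radius $\varrho$ with the following property. Suppose that the origin initially has margin $1$ in the $(n,1)$ wall game. The adversary has a strategy that, on each query, does one of the following.*

1. *It answers the query, after which some point of norm at most $\varrho$ has margin $c$.*
2. *It stops without answering and exhibits a point of norm at most $\varrho$ and margin $c$. The normals of the held walls with slack less than $K$ at this point span a proper subspace.*

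*Proof.* **A fixed arrangement.** At the first query, list the normals of the held walls and append each coordinate vector twice. This gives unit vectors $a_1,\dots,a_h$ with $h\le4n$. For nonempty $S\subseteq[h]$, let
$$\nu(S)=\min\Big\{\Big\|\sum_{i\in S}y_ia_i\Big\|:\sum_{i\in S}|y_i|=1\Big\},$$
and fix a minimizer $y^S$.

Set $c=2^{-4n}/(64n)$. Draw offsets $o_i$ independently and uniformly from $[-\frac12,0]$. Each sum $\sum_{i\in S}y_i^So_i$ has density at most $2h$. By a union bound, we can fix the offsets so that all these sums have absolute value greater than $2c$. Put $H_i=\{x:a_i^Tx=o_i\}$. If $x$ is within distance $c$ of every $H_i$ with $i\in S$, it follows that $\nu(S)\|x\|>c$.

Let $g=4n(K+1)/c$. Among the intervals $(g^i,g^{i+1}]$ with $0\le i<2^{4n}$, one contains none of the numbers $c/\nu(S)$. Call it $(A,gA]$, and put $D=A/c$. Let $\mathcal B$ be the closed ball about the origin of radius $gA=4n(K+1)D$. This radius is at most $\varrho:=g^{2^{4n}}$. The arrangement has the following property.

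> $(*)$ Suppose that a point of $\mathcal B$ is within distance $c$ of every $H_i$ with $i\in S$. Then the vectors $a_i$, $i\in S$, are independent. Moreover, the least-norm solution of any system $a_i^Tx=t_i$, $i\in S$, has norm at most $D\max_i|t_i|$.

Indeed, $c/\nu(S)<gA$, so $c/\nu(S)\le A$ and $\nu(S)\ge1/D$. The least-norm solution $x=\sum_iy_ia_i$ then satisfies $\|x\|^2=\sum_iy_it_i\le D\|x\|\max_i|t_i|$.

**The strategy.** Every wall will be either *remote* or *ordinary*. A remote wall contains $\mathcal B$. An ordinary wall is assigned to some $H_i$ and has a *proxy*, which is a closed side of $H_i$ on which the wall has slack at least $c$. The initial walls are ordinary, with proxies $\{a_i^Tx\ge o_i\}$.

Let $\mathcal P$ be the intersection of the proxies of the held ordinary walls. We maintain $\mathcal P\cap\mathcal B\ne\emptyset$. This holds initially, and discarding walls preserves it.

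The least-norm point $x^*$ of $\mathcal P$ lies in the span of the normals of the hyperplanes through it. By $(*)$, $\|x^*\|\le D$. Hence $x^*$ has margin $c$, counting the remote walls as well.

If $q\notin\mathcal B$, answer with a remote wall that excludes $q$. Otherwise, let $S$ index the hyperplanes within distance $c$ of $q$. Suppose that some $H_i$ with $i\notin S$ meets $\mathcal P\cap\mathcal B$. Take as proxy the side of $H_i$ not containing $q$, and answer with this side enlarged by $c$. The wall excludes $q$, and the invariant is preserved. If there is no such $H_i$, stop.

**The stopping point.** By $(*)$, the normals indexed by $S$ are independent. Let $S'\subseteq S$ index those hyperplanes to which a held wall is assigned. Let $\mathcal P'$ be the intersection of the proxies of these walls.

No $H_i$ with $i\notin S$ meets $\mathcal P'\cap\mathcal B$. Otherwise, walk from $x^*$ toward such a meeting point. The first contact with a hyperplane outside $S$ would lie in $\mathcal P\cap\mathcal B$, and we would not have stopped. It follows that
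$$\mathcal P'\cap\mathcal B\subseteq\mathcal P. \tag{7}$$

We claim that $|S'|=n$. If not, $\bigcap_{i\in S'}H_i$ contains a line through a point of norm at most $D$, and this line lies in $\mathcal P'$. Some coordinate of its unit direction has absolute value at least $1/\sqrt n$. The line meets both hyperplanes appended for that coordinate within distance $D+\sqrt n(D+1)\le gA$ of the origin. Both must then belong to $S$, contradicting independence.

Suppose that $b$ hyperplanes of $S'$ have at least two held walls assigned to them. The other $n-b$ have exactly one each. Choose $x$ on each of the former hyperplanes, and at depth $K$ inside the proxy of each of the latter. By $(*)$, $\|x\|\le D(K+1)$. Hence every remote wall has slack at least $K$ at $x$, and (7) shows that $x$ has margin $c$.

A wall with slack less than $K$ at $x$ is either assigned to one of the $b$ hyperplanes, or is one of at most
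$$(2n-1)-2b-(n-b)=n-b-1$$
other walls. The normals of all these walls span at most $n-1$ dimensions. ∎

*Proof of Proposition 4.1.* We use induction on $d$. For $d=0$, no round can be played. Let $c'\le1$ and $C'\ge1$ be constants that work in all smaller dimensions. Let $c_0$ be the least constant from Lemma B.1 over $n\le d$. Put $L=R^{2^{1-j}}$.

**Playing in a flat.** We apply the induction hypothesis in the following way. Let $X$ be a proper affine subspace through $p$, with a chosen origin. Consider a family of walls with slack at least $K\ge2$ at $p$. Move each wall inward by $K/2$ and intersect it with $X$, ignoring those that contain $X$. Within $X$, the point $p$ has margin $K/2$.

Run the inductive strategy in $X$, with lengths scaled by $K/2$. Queries are projected orthogonally onto $X$, and answers are extended to the whole space with the same normal. The resulting points have slack at least $c'K/2$ in all held walls of the family, both old and new. They satisfy the norm bound of the proposition with constant $C'K^2$.

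The full strategy is a sequence of *cycles*, each starting from a point of margin $1$. A cycle consists of at most $d$ *stages*, which raise the margin to $4/c'$, followed by one *lap*. A stage is allowed to continue forever.

**Stages.** Put $K_d=4/c'$. For $i=d-1,\dots,0$, scale Lemma B.1 to initial margin $c_0^i$ and slack threshold $K_{i+1}$. Let $\varrho_i$ be the largest resulting radius over $n\le d$, and set
$$K_i=2(K_{i+1}+\varrho_i)/c' .$$
These numbers depend only on $d$.

Stage $i$ starts with a point $p$, a nonzero subspace $W$, and a division of the held walls into two classes. *Near* walls have normals in $W$ and slack at least $c_0^i$ at $p$. *Far* walls have slack at least $K_i$ at $p$. In stage $0$, the subspace $W$ is the whole space and all walls are near.

We run two strategies side by side. Each answer joins the class of the strategy that produced it.

- If fewer than $2\dim W$ near walls are held, project the query onto $p+W$. Pass it to the strategy of Lemma B.1 for the near walls, centered at $p$.
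- Otherwise, at most $2(d-\dim W)-j$ far walls are held. Pass the query to the $(d-\dim W,j)$ strategy for the far walls in the flat $p+W^\perp$. This strategy uses the same $R$, and its origin is the point of the flat nearest to $0$.

Let $p+v$ and $p+w$ be the current points of the two strategies, and use $x=p+v+w$. At $x$, near walls have slack at least $c_0^{i+1}$. Far walls have slack at least $c'K_i/2-\varrho_i=K_{i+1}$.

If the first strategy stops, reclassify as far all near walls with slack at least $K_{i+1}$ at the resulting point $x$. Replace $W$ by the span of the remaining near normals, which is strictly smaller. Begin stage $i+1$ at $x$, and pass the unanswered query on to it.

After at most $d$ stops we have $W=\{0\}$, and the current point has margin $K_d$. We then begin the lap with the unanswered query.

Squared norms add over $W\oplus W^\perp$, and $\|v\|\le\varrho_i$. Hence, after $t'$ rounds of a stage,
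$$\|x\|^2\le\|p\|^2+C''(R+t'L), \tag{8}$$
provided that the right side is at most $R^2$. Here $C''$ is a sufficiently large constant depending only on $d$.

**Laps.** Let $p$ have margin $K_d$, and let $H$ be a hyperplane through $p$ whose directions are orthogonal to $p$. The lap lasts $\tau=\lceil R/L\rceil$ rounds.

If no wall with boundary $H$ is held, answer with a closed side of $H$ whose interior excludes the query. Thus at most one such wall is held at any time during the lap. The first round is always of this kind. When $j=1$, it is the only round, because $\tau=1$.

If a wall with boundary $H$ is held, then at most $2(d-1)-(j-1)$ other walls are held. Pass the query to the $(d-1,j-1)$ strategy for these walls in the flat $H$. This strategy has origin $p$ and radius parameter $R'=C_1\sqrt R$, where $C_1=3C'K_d^2$. It remains valid for the whole lap, since for $j\ge2$,
$$C'K_d^2\Big(R'+\tau(R')^{2^{2-j}}\Big)\le C'K_d^2C_1\big(\sqrt R+\tau L\big)\le3C'K_d^2C_1R=(R')^2 .$$

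Let $p+w$ be its current point, with $w=0$ until it is first used. Obtain $x$ by moving one unit from this point, orthogonally to $H$, into the wall with boundary $H$. That wall has slack $1$ at $x$. Every other wall has slack at least $c'K_d/2-1=1$. So the lap ends with margin $1$, and the next cycle can begin.

For $\|p\|\le R$, we also have
$$\|x\|^2\le(\|p\|+1)^2+\|w\|^2\le\|p\|^2+(3+C_1^2)R .$$
After enlarging $C''$, the bound (8) holds for laps as well.

**Accounting.** By round $t$, at most $1+t/\tau$ cycles have begun, and each has at most $d+1$ parts. Summing (8) and using $R/\tau\le L$ gives
$$\|x_t\|^2\le\|x_0\|^2+(d+2)C''(R+tL).$$
Take $C=(d+2)C''$. If $G_t\le R^2$, the proviso in (8) holds successively for every part up to round $t$. The margin is always at least $c=c_0^d$. ∎

### B.2 Proof of Theorem 4.2

Let $d=m-1$. At each call, a $k$-policy method holds at most $k-1=2d-j$ policies. Start the $(d,j)$ game with no walls and $x_0=0$, and let $R\ge2C$. For $t\le R^{\alpha_j}/(2C)$, Proposition 4.1 gives a point $x_t$ of norm at most $R$ and margin $c$.

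Fix $\Lambda\ge R$, and write a query as $\lambda=(\lambda_0,\lambda')\in\mathbb R\times\mathbb R^d$. We associate a unit vector $w$ with it as follows.

- If $\lambda_0\le0$, let $w=e_0:=(1,0)$.
- If $\lambda_0>0$, submit $q=\Lambda\lambda'/\lambda_0$ to the game. On receiving the wall $\{a^Tx\ge b\}$, let $w$ be the unit vector along $(-b/\Lambda,a)$.

In both cases $\lambda^Tw\le0$. When the method deletes a policy, the learner discards the corresponding wall.

Let $\xi=(1,x_t/\Lambda)$. For a held wall,
$$\xi^Tw=\frac{a^Tx_t-b}{\sqrt{\Lambda^2+b^2}}\ge\frac c{3\Lambda}.$$
To see this, note that $b\le R$. If $b\ge-2\Lambda$, the denominator is at most $3\Lambda$. If $b<-2\Lambda$, the numerator is at least $|b|/2$, and the ratio exceeds $1/3$. The bound also holds for $w=e_0$.

We now make the problem finite and independent of the method. Let $\mathcal N$ be a finite $c/(48\Lambda)$-net of the unit ball that contains $0$. The half-ball $\{u:\|u\|\le1,\ \lambda^Tu\le0\}$ contains $w$ and a ball of radius $1/2$. Contracting that ball toward $w$ by the factor $c/(24\Lambda)$ shows that some $w'\in\mathcal N$ satisfies
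$$\lambda^Tw'\le0,\qquad\|w'-w\|\le c/(12\Lambda).$$
Since $\|\xi\|\le2$, every stored answer satisfies
$$\xi^Tw'\ge c/(6\Lambda). \tag{9}$$

Consider the one-state, one-step problem with action set $\mathcal N$, in which action $w'$ has measurement $Qw'$. Let $\Pi$ consist of the deterministic policies, and let $\Omega=\{0\}$. This problem is feasible, and the answers above satisfy (1).

Take $\Lambda=R=cQ/(20\sqrt\epsilon)$. By (9), every mixture of stored policies has
$$\mathtt{err}(\mu)\ge\frac12\Big(\frac{cQ}{12R}\Big)^2>\epsilon .$$
Thus more than $R^{\alpha_j}/(2C)$ calls are needed. If $R<2C$, the claimed bound follows by decreasing $c_m$, since at least one call is needed. The argument applies to every sequence of queries and deletions, and hence to every outcome of the method's randomness.

For the logarithmic bound, replace Proposition 4.1 by bisection. Maintain an interval on the first coordinate axis, initially $[-R,R]$. Answer each query with a wall orthogonal to this axis through the midpoint, and keep the half of the interval inside the wall. For $\lfloor\log_2R\rfloor$ rounds, the new midpoint has margin $1$ with respect to all walls given so far. The same reduction then applies, whatever the value of $k$. ∎

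### B.3 Proof of Proposition 4.4

On a feasible problem, a $\delta$-accurate best response satisfies (1) for the closed $\delta$-neighborhood of $\Omega$. Applying Theorem 3.2 to this target, with $\epsilon=(\zeta\delta)^2/2$, gives the upper bound.

For the lower bound, use the construction of Appendix B.2 with $\Lambda=12R^2/c$. Give action $w'$ the measurement $\delta(e_0+w'/2)$, and add one action with measurement $0$. The target $\{0\}$ is then feasible, and all measurements have norm at most $Q$.

Each answer has $\lambda^TJ(\pi)\le\delta\|\lambda\|$, so its value is within $\delta\|\lambda\|$ of that of the added action. Its measurement is also within distance $\delta$ of the measurement of every other action. It is therefore a $\delta$-accurate best response.

We have $\|\xi\|\le1+R^2/(2\Lambda^2)=1+c/(24\Lambda)$. By (9), every mixture of stored policies satisfies
$$\|J(\mu)\|\ge\delta\,\frac{1+c/(12\Lambda)}{1+c/(24\Lambda)}\ge\delta\Big(1+\frac{c^2}{576R^2}\Big).$$
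For $R=c/(25\sqrt\zeta)$, this exceeds $(1+\zeta)\delta$. If $R\ge2C$, the method therefore needs more than $R^{\alpha_j}/(2C)$ calls, which is the claimed bound. The remaining case follows by decreasing $c_m$. ∎
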